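# Joint Inference under the Poisson Indel Process Is Inconsistent on TKF91 Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Poisson Indel Process (PIP) when it is fitted to sequences that evolved under TKF91, the model it was designed to replace. For two sequences the relation is exact. Below an explicit divergence, a TKF91 pair has the law of a PIP pair with a random expected length and with parameters that trade substitutions for indels. On a tree, this distortion can change the topology. For every alphabet, every ratio of indel to substitution rates and every binary topology with at least six taxa, we find an open set of branch lengths on which the PIP posterior probability of the true topology tends to zero exponentially fast. The failure arises from summing over alignments: given the true alignment, the same analysis is consistent on every tree. It is not caused by the constant insertion rate of the PIP, but by the hidden coordinates that order its characters.

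## 1 Introduction

Phylogenies are usually estimated from an alignment that has itself been estimated, and errors in the first step carry over to the second. A principled alternative is to model insertions and deletions and to sum over alignments. This is expensive under the TKF91 model [2], and the Poisson Indel Process of Bouchard-Côté and Jordan [1] was designed to make it cheaper. The PIP now underlies methods for alignment, ancestral reconstruction and joint inference [3].

The case for using one model in place of the other rests on their similarity. They are usually described as differing only in the total insertion rate, and in the simulations of [1] the PIP did well on TKF91 data. We ask whether this robustness survives as the sequences grow.

One line of work on consistency takes the true alignment as given. It goes back to Felsenstein's example for parsimony [4], and includes studies of gaps treated as missing data [5, 6, 7]. A second line starts from unaligned sequences and assumes that the indel model is correct. It has produced identifiability results [8], reconstruction algorithms [9] and likelihood theory for pairs [10]. A recent survey leaves the statistical properties of joint methods to future research [3]. We know of no earlier proof that a likelihood summed over alignments can select the wrong tree.

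In this paper we give such a proof. Its starting point is the one-state recursion for TKF91 [11, 12], which has signed coefficients in general. We show that for two sequences these coefficients are, up to scale, the column probabilities of a PIP with different parameters. A distant pair of taxa therefore biases the estimated rates by a computable amount, and this bias can create a false clade elsewhere in the tree.

Section 2 recalls the two models, and Section 3 relates them. Section 4 states the inconsistency theorem, and Section 5 discusses its scope. Proofs are in the appendices.

## 2 Background

Characters lie in an alphabet $\Sigma$ of size $q\ge2$. Time is scaled so that each character is deleted at rate one. Except in Theorem 2, substitutions follow the Jukes–Cantor model: each character is replaced by a uniform one at a constant rate. This rate is $\gamma>0$ in the process generating the data and $\kappa$ in the fitted model.

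In TKF91, each of the $N+1$ slots of a string of length $N$ receives insertions at rate $\lambda$. For $\lambda<1$ the process is reversible, with geometric length. We call it *balanced* when $\lambda=1$ [13], and then start it from a uniform string of length $n$.

In the PIP, characters are born according to a Poisson process with mass $\eta$ at the root of the tree $\tau$ and density $\eta$ along its edges. They evolve independently. Each receives a uniform label in $[0,1]$, and strings and alignments list them in label order.

Write $\psi=(\tau,\kappa,\eta)$. Given a length scale $n$, let $nw(c)$ be the expected number of alignment columns equal to the nonempty column $c$, and let $W=\sum_c w(c)$. The likelihoods of an alignment $m$ and of unaligned sequences $y$ are [1]

$$Q_w(m)=e^{-nW}\frac{n^{|m|}}{|m|!}\prod_{c\in m}w(c),\qquad Q_w(y)=\sum_{m\text{ aligning }y}Q_w(m).\tag{1}$$

We use (1) for any nonnegative *column measure* $w$, and write $Q_\psi$ when $w$ comes from $\psi$.

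All of $\tau,\kappa,\eta$ are estimated. Estimating $\kappa$ amounts to estimating the deletion rate with the substitution rate fixed, as in [1]. For Bayesian statements, $(\tau,\kappa)$ has a prior of full support. The prior on $\eta$ is independent and has log-density $o(\eta)$ at infinity, as a log-normal does.

## 3 Relating the Two Processes

### 3.1 Local descriptions

The local description in [1] inserts at total rate $\eta$, at a uniformly chosen position. If positions are persistent labels, as in a footnote of [1], this gives the PIP. If each insertion instead picks one of the $N+1$ slots uniformly, we obtain a reversible Markov chain with Poisson length, which we call the *slot chain*. These are different processes.

**Proposition 1.** *(i) The string-valued process of the PIP is not Markov.*

*(ii) Let $P_1$ be the law of the complete history on $\tau$ under the stationary slot chain or stationary TKF91. Let $P_0$ be its law under balanced TKF91 with the same root distribution. Then $\mathrm{KL}(P_1\|P_0)$ is at most the total length of $\tau$.*

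The bound does not depend on the sequence length. Given the root, the constant insertion rate therefore cannot be detected with vanishing error.

By the *long-sequence limit* we mean stationary TKF91 with $\lambda\uparrow1$, or the stationary slot chain with $\eta\to\infty$. The tree and $\gamma$ stay fixed.

### 3.2 Poisson representation of a TKF91 pair

Let $\theta$ be any reversible substitution rate matrix, with stationary law $\pi$. Let $\Pi$ be the matrix whose rows all equal $\pi$.

**Theorem 2.** *For $0<\lambda<1$ and $t>0$, define $t'$ and $\theta'$ by*

$$1-e^{-t'}=\frac{1-e^{-(1-\lambda)t}}{1-\lambda},\qquad t'\theta'=t\theta-(t'-t)(\Pi-I).$$

*Suppose that the first equation has a finite solution and that $\theta'$ is a rate matrix. Then two unaligned stationary TKF91 sequences at distance $t$ have exactly the law of two PIP sequences at distance $t'$, with substitution matrix $\theta'$ and with $\eta$ exponentially distributed with mean $\lambda/(1-\lambda)$.*

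### 3.3 The fitted parameters

For Jukes–Cantor substitutions and $\lambda\uparrow1$, the transformation becomes

$$t'=-\log(1-t),\qquad \kappa(t)=\frac{(1+\gamma)t}{-\log(1-t)}-1.\tag{2}$$

The function $\kappa(t)$ decreases from $\gamma$ and reaches zero at some $t^*<1$.

**Corollary 3.** *For two sequences at distance $0<t<t^*$, the PIP posterior for the distance and the substitution rate concentrates at (2) in the long-sequence limit.*

The fitted substitution distance $\kappa(t)t'$ thus rises and then returns to zero. For $\gamma=1$, where $t^*\approx0.797$, the values are as follows.

| True distance $t$ | 0.10 | 0.30 | 0.50 | 0.70 | 0.79 |
|---|---|---|---|---|---|
| Fitted deletion distance | 0.105 | 0.357 | 0.693 | 1.204 | 1.561 |
| Fitted substitution distance | 0.095 | 0.243 | 0.307 | 0.196 | 0.019 |

## 4 Inferential Aspects

**Theorem 4.** *Fix $q\ge2$, $\gamma>0$ and an unrooted binary topology $T$ with at least six leaves. Let $Y$ be the unaligned data and $n$ the length of the first sequence. In the long-sequence limit the following hold.*

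*(a) There are a nonempty open set of branch lengths for $T$ and an $\epsilon>0$ such that, for each tree in this set, with probability tending to one,*

$$\sup_{\psi\text{ with topology }T}Q_\psi(Y)\le e^{-\epsilon n}\sup_\psi Q_\psi(Y),$$

*and the posterior probability of $T$ is at most $e^{-\epsilon n}$.*

*(b) For all positive branch lengths, PIP inference from the true alignment is consistent for $T$, both by maximum likelihood and in the posterior.*

The construction uses a distant pair $D_1,D_2$, which pulls the fitted $\kappa$ close to zero. Elsewhere in the tree are two nearly identical sequences $A,A'$, and two others, $B_1,B_2$, at a small distance $\delta$ from them. Parallel substitutions in $B_1$ and $B_2$ occur at a frequency of order $\delta^2$, but the fitted model expects only about $(\kappa\delta)^2$. A false edge of length about $\kappa\delta^2$, grouping $B_1$ with $B_2$, explains them better.

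The difficulty is that the likelihood sums over alignments, most of which need not display these substitutions. Appendix C shows that the posterior on alignments displays at least half of them on average.

## 5 Discussion

Summing over alignments under the PIP can turn a consistent analysis into an inconsistent one. Since Theorem 4 covers the slot chain, the cause is the way the PIP orders its characters. Corollary 3 suggests a partial remedy. The total distance $(1+\kappa)t'=(1+\gamma)t$ is estimated correctly, so a distance method based on it is consistent on trees of diameter below $t^*$.

Our example combines a highly diverged pair with very short branches. The proof gives no useful sequence length, and it does not contradict the simulations in [1]. It also uses the fact that one rate ratio is estimated for the whole tree. We have not settled the case of a known ratio, of four or five taxa, or of maximizing over the alignment instead of summing.

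## References

1. A. Bouchard-Côté, M. I. Jordan. Evolutionary inference via the Poisson Indel Process. *PNAS* 110, 2013.
2. J. Thorne, H. Kishino, J. Felsenstein. An evolutionary model for maximum likelihood alignment of DNA sequences. *J. Mol. Evol.* 33, 1991.
3. M. Mrzik, M. Gil, M. Anisimova. Toward scalable and coherent statistical inference of evolutionary history with indels. arXiv:2612.04215.
4. J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Syst. Zool.* 27, 1978.
5. T. Warnow. Standard maximum likelihood analyses of alignments with gaps can be statistically inconsistent. *PLoS Currents*, 2012.
6. E. McTavish, M. Steel, M. Holder. Twisted trees and inconsistency of tree estimation when gaps are treated as missing data. arXiv:1504.07124.
7. J. Truszkowski, N. Goldman. Maximum likelihood phylogenetic inference is consistent on multiple sequence alignments, with or without gaps. *Syst. Biol.* 65, 2016.
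8. B. Thatte. Invertibility of the TKF model of sequence evolution. arXiv:q-bio/0608017.
9. C. Daskalakis, S. Roch. Alignment-free phylogenetic reconstruction. *Ann. Appl. Probab.* 23, 2013.
10. A. Arribas-Gil, E. Gassiat, C. Matias. Parameter estimation in pair-hidden Markov models. *Scand. J. Stat.* 33, 2006.
11. J. Hein, C. Wiuf, B. Knudsen, M. Møller, G. Wibling. Statistical alignment: computational properties, homology testing and goodness-of-fit. *J. Mol. Biol.* 302, 2000.
12. G. Lunter, I. Miklós, Y. Song, J. Hein. An efficient algorithm for statistical multiple alignment on arbitrary phylogenetic trees. *J. Comput. Biol.* 10, 2003.
13. D. Metzler. Statistical alignment based on fragment insertion and deletion models. *Bioinformatics* 19, 2003.
14. N. Holden, R. Pemantle, Y. Peres, A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783.
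15. F. John, L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.
16. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
17. B. Haeupler, A. Shahrasbi. Synchronization strings. *STOC*, 2017.

## Appendix A. Proofs for the Comparison of the Models

We write "whp" for "with probability tending to one as $n\to\infty$". The distance $\mathrm{ed}$ counts single-letter insertions and deletions, summed over rows for tuples of strings.

**Proof of Proposition 1.** (i) Given the labelled string at time $0$, the strings at times $-t$ and $t$ are independent and identically distributed. Condition on the string at time $0$ being one letter $\sigma$, with uniform label $U$. For $\sigma'\ne\sigma$, the probability of the string $\sigma\sigma'$ at time $t$ is

$$c+c'\big[(1-U)P_{\sigma\sigma}+UP_{\sigma\sigma'}\big],$$

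where $c'>0$ and $P$ is the substitution kernel. Since $P_{\sigma\sigma}>P_{\sigma\sigma'}$, this depends on $U$. The events of seeing $\sigma\sigma'$ at times $-t$ and $t$ therefore have positive covariance given the unlabelled present.

(ii) The two laws differ only in the total insertion rate, $\ell_1$ against $\ell_0=N+1$. The divergence is the integral over $\tau$ of

$$\mathbb E_1\big[\ell_1\log(\ell_1/\ell_0)-\ell_1+\ell_0\big]\le\mathbb E_1\big[(\ell_1-\ell_0)^2/\ell_0\big].$$

The right side is $1-\eta e^{-\eta}$ for the slot chain and $1-\lambda$ for TKF91. ∎

An event of vanishing $P_0$-probability consequently has vanishing $P_1$-probability. Both stationary models are reversible, so we may choose the root, and its length tends to infinity. It therefore suffices to prove Corollary 3 and Theorem 4 for balanced TKF91 with a root of length $n\to\infty$.

**Proof of Theorem 2.** Put $\beta=(1-e^{(\lambda-1)t})/(1-\lambda e^{(\lambda-1)t})$ and $z=\lambda\beta$. By [2], the left end of the string acquires $k$ characters with probability $(1-z)z^k$. Each character independently

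- leaves no descendant, with probability $\beta$;
- survives and is followed by $k$ new characters, with probability $e^{-t}(1-z)z^k$;
- dies and leaves $k+1$ new characters, with probability $(1-e^{-t}-\beta)(1-z)z^k$.

For $\lambda=1$ the same holds with $\beta=t/(1+t)$.

Regard laws of pairs of strings as formal series, multiplied by concatenation. With $\varepsilon$ the empty string, set

$$u=\sum_\sigma\pi_\sigma(\sigma,\varepsilon),\qquad v=\sum_\sigma\pi_\sigma(\varepsilon,\sigma),\qquad h=\sum_{\sigma,\sigma'}\pi_\sigma (e^{t\theta})_{\sigma\sigma'}(\sigma,\sigma'),$$

and $G=(1-zv)^{-1}$. Summing over the geometric length of the first string gives the law

$$F=(1-\lambda)(1-z)\,G\Big[1-zu-\lambda(1-z)\{e^{-t}h+(1-e^{-t}-\beta)uv\}G\Big]^{-1}.$$

Absorb $G$ by multiplying the bracket on the right by $1-zv$; this is the recursion of [11]. With $p=1-\beta/(1-z)=e^{-t'}$, we obtain

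$$F=\frac{(1-\lambda)(1-z)}{1-\lambda(1-z)S},\qquad S=(1-p)(u+v)+p\,uv+e^{-t}(h-uv).$$

Since $e^{t'\theta'}=\Pi+e^{t'-t}(e^{t\theta}-\Pi)$, the last two terms of $S$ equal $ph'$, where $h'$ is defined like $h$ from $e^{t'\theta'}$. By (1), the PIP pair has law $\exp\{\eta(S-2+p)\}$.

Averaging over an exponential $\eta$ with mean $\bar\eta=\lambda/(1-\lambda)$ gives $[1+\bar\eta(2-p)-\bar\eta S]^{-1}$. This equals $F$, because $1+\bar\eta(2-p)=1/((1-\lambda)(1-z))$. ∎

**Lemma 5.** *Let $0<t<t^*$. A balanced TKF91 pair at distance $t$, rooted anywhere, can be coupled with a PIP pair with parameters (2) and $\eta=n$ so that their edit distance is $o(n)$ in probability.*

*Proof.* Let $\lambda\uparrow1$ in Theorem 2, and consider the first $k$ letters of both strings. On one side, their law converges to that under balanced TKF91 with an infinite uniform root. On the other, it converges to that under an infinite sequence of independent PIP columns. The two infinite pairs thus have the same law. Both finite pairs consist of prefixes of length $n+o(n)$. ∎

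## Appendix B. Proofs for the Likelihood Bounds

Call $y$ *regular* if all its rows have lengths in $[n/2,2n]$, and let $|y|$ be its total length. From (1),

$$w\ge e^{-\zeta}w',\quad W\le W'+\zeta\quad\Longrightarrow\quad Q_w(y)\ge e^{-\zeta(n+|y|)}Q_{w'}(y).\tag{3}$$

**Lemma 6.** *Let $w$ be positive on all one-letter columns, and let $\epsilon>0$. There is $\alpha>0$ such that, for large $n$,*

$$|\log Q_{w'}(y')-\log Q_w(y)|\le\epsilon n$$

*whenever $y$ is regular, $\mathrm{ed}(y,y')\le\alpha n$ and $\|w'-w\|_\infty\le\alpha$.*

*Proof.* All alignments involved have $\Theta(n)$ columns, so adding a column changes $n^{|m|}/|m|!$ by a bounded factor. Alignments made of one-letter columns show that both likelihoods exceed $e^{-Cn}$.

Call $c$ forbidden if $w(c)=0$. Under $Q_{w'}$, the number of forbidden columns is Poisson with mean $O(\alpha n)$. Given $\zeta>0$, for small $\alpha\le\zeta$ the alignments with more than $\zeta n$ such columns have total probability below $e^{-2Cn}$. They can be ignored.

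Convert each remaining alignment of $y'$ into one of $y$. Split into one-letter columns every forbidden column and every column containing a letter to be deleted. Then delete those letters, and insert the missing ones as one-letter columns. This alters $O(\zeta n)$ columns. It loses a factor $e^{O(\zeta n)}$ and is at most $e^{O(n\zeta\log(1/\zeta))}$-to-one. The reverse inequality is proved in the same way, with no forbidden columns. ∎

**Lemma 7.** *Let $Y^\circ\sim P^\circ$ be regular whp, let $w$ be any column measure, and let $\omega>0$. Suppose that for every small $\zeta>0$ there are events $E_n$ with $P^\circ(E_n)\to1$ and $Q_{w+\zeta}(E_n)\le e^{-2\omega n}$ for large $n$. Then there is $\alpha>0$ such that whp*

$$Q_{w'}(y)\le e^{-\omega n}P^\circ(Y^\circ)$$

*for all $w'$ and $y$ with $\|w'-w\|_\infty\le\alpha$ and $\mathrm{ed}(y,Y^\circ)\le\alpha n$.*

*Proof.* By Markov's inequality on $E_n$, whp $Q_{w+\zeta}(Y^\circ)\le e^{-3\omega n/2}P^\circ(Y^\circ)$. Apply Lemma 6 to $w+\zeta$, and then (3), with $\zeta$ small. ∎

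Two PIP rows at distance $d$ have a *pair law* with parameters $x=\eta/n$, $p=e^{-d}$ and $r=e^{-(1+\kappa)d}$. Each row has one-letter columns of total mass $x(1-p)$. Two-letter columns have mass $xp$. A fraction $\rho=r/p$ of them carry one uniform letter twice, and the rest carry independent uniform letters.

We allow all $0\le r\le p\le1$. The two-row marginals of $w+\zeta$ are again pair laws, whose parameters converge as $\zeta\to0$.

**Lemma 8.** *Let $P^\circ$ be the pair law $(1,p_0,r_0)$, and let $\xi>0$. There are $\omega>0$ and events $E_n$ such that, for large $n$, $P^\circ(E_n^c)\le e^{-\omega n}$ and $Q(E_n)\le e^{-\omega n}$ for every pair law $Q$ with $x\in[1/2,2]$ and*

- *$|p-p_0|+|r-r_0|>\xi$, if $r_0>0$;*
- *$r>\xi$, if $r_0=0$.*

*Proof.* We correlate block sums, as in [9, 14]. Fix a function on $\Sigma$ with mean zero and variance one. Let $X_i,Y_j$ be its values along the two strings, set to zero past their ends.

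For blocks $I,J$ of length $v^2$, put

$$U(I)=\frac1v\sum_{i\in I}(X_i,\ X_iX_{i+1},\ X_iX_{i+2}),\qquad V(J)=\frac1v\sum_{j\in J}(Y_j,\ Y_jY_{j+1},\ Y_jY_{j+1}).$$

Bars denote truncation of the coordinates to $[-R,R]$. A *pairing* chooses disjoint intervals of length $v^3$ in each string, matches them in order, and cuts each into $v$ blocks. For the resulting block pairs $(I_k,J_k)$ define, coordinatewise,

$$S=\frac{v^2}{n}\sum_k\bar U(I_k)\bar V(J_k).$$

The column types are independent. A column has two letters (type M) with probability $z=p/(2-p)$, and only a first-row letter (type X) with probability $a=(1-p)/(2-p)$. Up to exponentially small probability, there are between $n/3$ and $5n$ columns.

Call a column *covered* if the next unread positions just before it lie in some $I_k\times J_k$. Let $fn$ columns be covered, and put $s=r/(2-p)$. We claim that for any $\epsilon>0$ and suitable $R,v$, outside an event of uniformly exponentially small probability,

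$$\|S-f\,(s,s^2,s^2a)\|_\infty\le\epsilon\ \text{ for all pairings, and some pairing has }f\ge1/100.\tag{4}$$

Given the types, the untruncated statistic has mean $(\rho N_1,\rho^2N_2,\rho^2N_3)/n$. Here $N_1,N_2,N_3$ count the covered columns at which the patterns M, MM and MXM start. The fourth moments of $U$ and $V$ are bounded, so truncation changes the mean by $O(1/R)$.

The letters of one column affect $S$ by $O(Rv/n)$. McDiarmid's inequality bounds the probability of a deviation $\epsilon/3$ by $\exp(-\epsilon^2n/(CR^2v^2))$. For large $v$ this beats the number of pairings, which is $\exp(O(n\log v/v^3))$.

The covered columns form at most $5n/v^2$ intervals, and there are $\exp(O(n\log v/v^2))$ such unions of intervals. McDiarmid's inequality for the types therefore puts $(N_1,N_2,N_3)/n$ within $\epsilon/3$ of $f(z,z^2,z^2a)$, simultaneously for all pairings. This gives the first part of (4).

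For the second part, cut the columns into groups of $4v^3$. With probability tending to one as $v\to\infty$, a group has at least $v^3$ letters in each row, and its two running letter counts never differ by more than $v^2/5$. Pairing the first $v^3$ letters of each row then covers at least $v^3/3$ columns. Up to exponentially small probability, half the groups qualify. This proves (4).

If $r_0>0$, let $E_n$ say that some pairing has $S$ within $\epsilon$ of $f(s_0,s_0^2,s_0^2a_0)$ for some $f\in[1/100,5]$. On $E_n$ and (4), the ratios of successive coordinates force $(s,a)$ close to $(s_0,a_0)$, and hence $(p,r)$ close to $(p_0,r_0)$.

If $r_0=0$, let $E_n$ say that the first coordinate of $S$ is at most $\epsilon$ for all pairings. Then $E_n$ and (4) force $r\le400\epsilon$. In both cases, take $\epsilon$ small. ∎

**Lemma 9.** *Let $X,Y$ be random strings with $|Y|=k$, and suppose that the positions of $Y$ are marked independently with probability $f$. Suppose that, given $X$, the marks and the unmarked letters, the marked letters are independent and uniform. Then for $1\le d\le k/8$,*

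$$\mathbb P(\mathrm{ed}(X,Y)\le d)\le e^{Cd-fk/4},$$

*with $C$ absolute.*

*Proof.* Cut $Y$ into $4d$ nearly equal blocks. If the distance is at most $d$, all but $d$ blocks occur intact in $X$, and they cover at least $k/2$ positions. Their offsets have total variation at most $d$, so the blocks and offsets can be chosen in $e^{Cd}$ ways. For each choice, every marked letter in these blocks must take a prescribed value. This has probability at most $(1-f/2)^{k/2}$. ∎

**Proof of Corollary 3.** Let $Y^\circ\sim P^\circ$ be the PIP pair of Lemma 5. By Lemma 6, for any $\epsilon>0$, whp the likelihood of the data exceeds $e^{-\epsilon n}P^\circ(Y^\circ)\ge e^{-Cn}$ on a neighbourhood of the target parameter. This neighbourhood has prior mass $e^{-o(n)}$.

A row has Poisson$(xn)$ length, so values of $x$ outside a large compact subset of $(0,\infty)$ give smaller likelihood by an exponential factor. Every remaining point $(x,p,r)$ other than the target satisfies the hypothesis of Lemma 7. This follows from a test of the length if $x\neq1$, and from Lemma 8 otherwise. Compactness completes the proof. ∎

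## Appendix C. Proofs for the Inconsistency Theorem

### C.1 The limiting tree

Choose six leaves of $T$. They induce one of the two binary shapes on six leaves. In either shape, we can name them so that $D_1,D_2$ form a cherry and the path from $A$ to $A'$ contains the other three internal vertices. The leaves $B_1,B_2$ and the cherry hang from this path.

Constants $C$ depend only on $q$ and $\gamma$. We first choose a small $\kappa_0>0$, then a small $\xi$, and then a small $\delta$. Constants $C_*$ may also depend on $\kappa_0$, but not on $\xi$ or $\delta$. Put $H=\log(1/\kappa_0)$, and choose $t<t^*$ with $\kappa(t)=\kappa_0$.

Let $\tau^\circ$ give length $\delta$ to the branches to $B_1,B_2$, length $t/2$ to those to $D_1,D_2$, and infinite length to the branch to the cherry. All other lengths are zero. If a branch is a path in $T$, put its length on one edge, chosen so that every further leaf coincides with $A$, $D_1$ or $D_2$.

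Define idealized data $Y^\circ\sim P^\circ$ as follows. The string $A$ is uniform of length $n$, and $B_1,B_2$ are independent balanced TKF91 descendants at distance $\delta$. Independently, $(D_1,D_2)$ is the PIP pair of Lemma 5, with pair law $(1,p_0,r_0)$. Every other row is a copy of the row with which it coincides in $\tau^\circ$. When evaluating a likelihood, we drop the rows that its column measure does not involve.

**Lemma 10.** *For every $\alpha>0$ and all $\tau$ close enough to $\tau^\circ$, the balanced TKF91 data $Y$ rooted at $A$ can be coupled with $Y^\circ$ so that $\mathrm{ed}(Y,Y^\circ)\le\alpha n$ whp.*

*Proof.* All strings have length $n+o(n)$. An edge of length $b$ causes at most $Cbn+o(n)$ edits. Two strings at distance $d$ can be evolved together by giving common letters the same descendants. Since a letter has one descendant on average, their distance stays below $d+o(n)$.

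At the end of the long edge, of length $b$, all but $e^{-b}n+o(n)$ letters were inserted on that edge. That string is therefore within $2e^{-b}n+o(n)$ edits of an independent uniform string of length $n$. Now apply Lemma 5. ∎

### C.2 Reduction to one configuration

Consider PIP parameters on the six leaves with the true topology. Their column measure is polynomial in $x$ and in the numbers $e^{-b_e},e^{-\kappa b_e}$, where $b_e$ are the branch lengths. Restrict $x$ to a compact subset of $(0,\infty)$, to be fixed in C.4. Let $\Psi$ be the closure of the parameter set in these coordinates and $\kappa\in[0,\infty]$. It is compact.

A *rival* for $\psi\in\Psi$ is a limit $w^+$ of PIP column measures on $A,B_1,B_2,D_1,D_2$, with any topology, that has the following property. There are $\epsilon,\alpha>0$ and a neighbourhood $U$ of $\psi$ such that whp

$$Q_{\psi'}(y)\le e^{-\epsilon n}Q_{w^+}(Y^\circ)\quad\text{for all }\psi'\in U\text{ and all }y\text{ with }\mathrm{ed}(y,Y^\circ)\le\alpha n.\tag{5}$$

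We show that every point has a rival. Call $\psi$ *plausible* if it satisfies two conditions.

1. We have $|x-1|\le\xi$. The pair $(D_1,D_2)$ has $|p-p_0|+|r-r_0|\le\xi$, and the pair $(A,D_1)$ has $r\le\xi$.
2. Every pair among $A,A',B_1,B_2$, other than $(A,A')$, has $1-p\le C_1H\delta$ and $1-r\ge\delta/C_2$.

Here $C_1$ is a large constant of type $C$, and $C_2$ is one of type $C_*$.

In an alignment, a *defect* in row $B_j$ is either a letter of $A$ facing a gap or a different letter, or a letter of $B_j$ facing a gap in $A$. Let $m^*$ be the true alignment of $A,B_1,B_2$, with inserted letters placed just after the column of their ancestor, those of $B_1$ first.

**Lemma 11.** *Every point that is not plausible has a rival. So does every plausible point at which $A$ and $A'$ are at positive distance.*

*Proof.* Let $w_0$ be the five-leaf measure with $x=1$, $\kappa=\kappa_0$ and the tree $\tau^\circ$, except that $D_1,D_2$ are at distance $t'$. Its likelihood factors, and the factor for $(D_1,D_2)$ is their true probability.

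Whp $m^*$ has $d\le C\delta n$ defects. The probabilities in Appendix A and formula (1) give

$$P^\circ(m^*)\le q^{-n}(C\delta)^d,\qquad Q_{w_0}(m^*)\ge q^{-n}e^{-C\delta n}(\kappa_0\delta/C)^d.$$

The ratio $Q_{w_0}(m^*\mid Y^\circ)/P^\circ(m^*\mid Y^\circ)$ has mean at most one, so it is below $n$ whp. Hence whp

$$Q_{w_0}(Y^\circ)\ge e^{-\omega n/2}P^\circ(Y^\circ),\qquad\text{with }\omega=CH\delta.$$

By Lemma 7, $w_0$ is a rival for $\psi$ once we find a test with exponent $2\omega$. Violations of conditions 1 and 2 are strict, so they persist in $w_\psi+\zeta$.

If condition 1 fails, use the length of $A$ or Lemma 8. For $(A,D_1)$, the law $P^\circ$ is the pair law $(1,0,0)$ conditioned on $|A|=n$, an event of probability of order $n^{-1/2}$. These exponents do not depend on $\delta$, so they exceed $2\omega$ when $\delta$ is small.

Now consider a pair in condition 2. Under $P^\circ$, whp both strings are regular and their edit distance lies in $[\delta n/C,C\delta n]$. The lower bound follows from Lemma 9: mark the letters of one $B_j$ that were resampled on its branch, and mark inserted letters independently with the same probability $1-e^{-\gamma\delta}$. We use this event as the test.

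- If $1-p>C_1H\delta$, mark the letters in one-letter columns. Lemma 9 bounds the probability of the event by $e^{C\delta n-C_1H\delta n/8}$.
- If $1-r<\delta/C_2$, the edit distance is at most twice a Poisson variable with mean at most $4\delta n/C_2$. The probability is at most $(C/C_2)^{\delta n/C}$.

Both exponents exceed $2\omega$ for large $C_1,C_2$. This proves the first claim.

At a plausible point, the relation $r=p^{1+\kappa}$ for $(D_1,D_2)$ gives $\kappa\in[\kappa_0/2,2\kappa_0]$. The distances in condition 2 then lie in $[\delta/C_*,CH\delta]$. The distance between $D_1$ and $D_2$ is close to $t'$, and their distance from $A$ is at least $\frac12\log(1/\xi)-C_*$.

If $A$ and $A'$ are also at positive distance, all one-letter columns have positive weight. Those of $A'$ have some total mass $\omega'>0$. Their number $N$ is Poisson and independent of the other five rows, and their letters are uniform. For $\psi'$ near $\psi$, the conditional probability of any value of $A'$ given the other rows is thus at most $\mathbb Eq^{-N}\le e^{-\omega'n/3}$. By Lemma 6, the five-leaf marginal of $\psi$ is a rival. ∎

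### C.3 The posterior on alignments

In the remaining case, $\psi$ is plausible and $A,A'$ coincide. Let $w$ be its five-leaf marginal. Three branches leave $A$: two, of lengths $b_1,b_2\in[\delta/C_*,CH\delta]$, lead to $B_1,B_2$, and the third leads to the cherry. A letter of $A$ reaches the cherry with probability at most $C_*\sqrt\xi$.

Root the process at $A$. A column in which $A$ carries $\sigma$ has weight

$$\frac xq\,k_1(\sigma,c_1)\,k_2(\sigma,c_2)\,k_D(\sigma,c_D),$$

where the factors are the transition probabilities along the three branches. We have $k_j(\sigma,\sigma)\ge1/2$, and all other values of $k_j$ lie in $[\delta/C_*,C_*\delta]$.

A column of positive weight with a gap in $A$ is of one of two kinds. It may hold a single letter of some $B_j$, with weight in $[\delta/C_*,C_*\delta]$. Otherwise it involves only $D_1,D_2$, and has weight at least $1/C_*$ by condition 1.

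The cherry affects the cost of insertions in $B_1,B_2$, because its columns can be interleaved with theirs. We control this first. Call a column *near* if it has a letter of $A$, $B_1$ or $B_2$, and *far* if it has a letter of $D_1$ or $D_2$. A column can be both.

Number the near columns $1,\dots,k$. Let $J_s$ count the far columns from near column $s$ up to, but excluding, near column $s+1$. Let $J_0$ count those before the first. A position of $A$ is *$K$-crowded* if the index of its column lies in an interval on which $J$ has average above $K$.

**Lemma 12.** *Fix $h$. If $\xi$ is small enough, then for all regular data with $|A|=n$ and all $K\ge8$, the posterior expected number of $K$-crowded positions is at most $C_hK^{-h}n$.*

*Proof.* Condition on the alignment of $A,B_1,B_2$ and on that of $D_1,D_2$. The full alignment is determined by $J$ and by the set of indices $s$ at which near column $s$ is merged with the first of its $J_s$ far columns.

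With no merges, all $J$ have the same weight. Each merge multiplies the weight by at most $M=C_*\sqrt\xi$. If $J$ and $J'$ agree outside an interval $I$, the terms with no merge in $I$ are the same for both. So, given $J$ outside $I$, its law on $I$ has density at most $(1+M)^{|I|}$ with respect to the uniform law on compositions of its sum.

We now use the stopping argument of John and Nirenberg [15]. Halve $\{0,\dots,k\}$ repeatedly, as evenly as possible. For $K\ge4$, let $\mathcal C_K$ consist of the maximal resulting intervals with average above $K$, and let $N_K$ be their total size. The overall average is at most $4$, so these intervals have average at most $3K$. Whether $I\in\mathcal C_K$ depends only on $J$ outside $I$.

For $\Lambda\ge6$, put $f(j)=\frac{j}{14K}\mathbf 1[j>\Lambda K/2]$. At least half the sum over a member of $\mathcal C_{\Lambda K}$ comes from entries above $\Lambda K/2$. Therefore

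$$N_{\Lambda K}\le\frac{28}{\Lambda}\sum_{I\in\mathcal C_K}\sum_{s\in I}f(J_s).$$

Singletons $I$ contribute nothing. For $|I|\ge2$, the uniform law satisfies

$$\mathbb P(J_s\ge j)\le\Big(\frac{6K}{6K+1}\Big)^j\le e^{-j/(7K)},$$

and so $\mathbb Ee^{f(J_s)}\le1+2e^{-\Lambda/28}$. This law is negatively associated [16]; in particular, $\mathbb E\prod_s g(J_s)\le\prod_s\mathbb Eg(J_s)$ for nonnegative increasing $g$. The density bound and Jensen's inequality now give

$$\mathbb EN_{\Lambda K}\le\frac{28}{\Lambda}\big(M+2e^{-\Lambda/28}\big)\,\mathbb EN_K.$$

Choose $\Lambda$ large and then $\xi$ small, so that the factor is at most $\Lambda^{-h}$. Iteration yields $\mathbb EN_K\le C_hK^{-h}n$.

Finally, cover the crowded indices by intervals of average above $K$, with overlap at most two. Their number is at most $\frac4K\sum_sJ_s\mathbf 1[J_s>K/2]\le6N_{K/2}$. ∎

A position of $A$ is *parallel* if it survives in both $B_1$ and $B_2$, and its two homologues carry the same letter, different from its own. This has probability $\pi_\delta\ge\delta^2/C$. Let $N(m)$ count the columns of $m$ in which $A$ has one letter and $B_1,B_2$ share a different one.

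**Lemma 13.** *For large $n$, $\ \mathbb E^\circ\big[\mathbf 1[Y^\circ\text{ regular}]\ \mathbb E_w(N\mid Y^\circ)\big]\ge\pi_\delta n/2$.*

*Proof.* Call a position an *anchor* of $m$ if it survives in both $B_j$ and $m$ aligns it with both true homologues. Count $0$ and $n+1$ as anchors. A parallel anchor contributes to $N(m)$.

If $i$ is not an anchor, let $u<i<v$ be the nearest anchors, and put $\ell=v-u$. Let $d$ and $d^*$ be the numbers of defects of $m$ and $m^*$ between the two anchor columns. Call $i$ *isolated* if every alignment in which it is not an anchor satisfies

$$d\ge\max(3d^*/2,\ \ell/R).\tag{6}$$

*Step 1. For an absolute constant $R$, a parallel position $R<i\le n-R$ is isolated with probability at least $3/4$.*

Let $Z_s$ count the true defects due to position $s$ and its descendants, with $s=0$ standing for the left end. These variables are independent of each other and of $A$, and $\mathbb Ee^{Z_s}\to1$ as $\delta\to0$.

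With conditional probability tending to one, $Z_i=2$ and $Z_s=0$ for $0<|s-i|\le R$. If $\ell\le R$, we then have $d^*=2$, and the three stretches have equal length. Each row $B_j$ has a defect in $m$. One of them has a gap, since $i$ is not an anchor, and hence has two defects. Thus $d\ge3$ and (6) holds.

For $\ell>R$, fix a small $c_0>0$. By exponential Markov, $d^*\le\sum_{u\le s<v}Z_s\le c_0\ell$, except with probability $e^{2-c_0\ell/2}$. Suppose that this holds and that $d<2c_0\ell$.

Following the self-matching idea of [17], put $\phi_j(s)=s'$ if $m$ aligns $s$ with a letter of $B_j$ that $m^*$ aligns with $s'$, and the three letters agree. Each $\phi_j$ is an increasing, letter-preserving partial map of $(u,v)$ into itself. At most $3c_0\ell$ positions lie outside one of the two domains. A position fixed by both maps would be an anchor, so one map moves at least $\ell/4$ positions.

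Such a map is determined by its domain and range, so there are at most $2^{\ell/8}$ candidates when $c_0$ is small. The equalities a candidate imposes on $A$ form a forest, so they hold with probability at most $2^{-\ell/4}$.

The total failure probability over all $u,v$ is at most $\sum_{\ell>R}\ell(e^{2-c_0\ell/2}+2^{-\ell/8})$. This is below $1/8$ for large $R\ge1/c_0$. Outside these failures $d\ge2c_0\ell$, which gives (6).

*Step 2. Let $K=\delta^{-1/6}$. For regular data, an isolated position is an anchor or $K$-crowded with posterior probability at least $3/4$.*

This is a Peierls argument. Suppose that $i$ is neither in $m$. Between $u$ and $v$, erase the rows $B_1,B_2$, drop empty columns, and re-enter these rows as in $m^*$. Place the inserted letters by a fixed rule, and leave the alignment of $A,D_1,D_2$ unchanged. By the column weights above and (6), the ratio of the old weight to the new is at most

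$$C_*^{d+d^*}\delta^{d-d^*}\le(C_*\delta^{1/3})^d.$$

Since $i$ is not crowded, the stretch has at most $(K+1)(\ell+d)\le CKd$ columns. Given $u$, $v$ and the new alignment, $m$ is recovered by listing the at most $d$ columns with a gap defect, each with one of five types. There are at most $(CK)^d$ possibilities.

There are at most $(Rd)^2$ choices of $u,v$. The posterior probability is thus at most $\sum_{d\ge1}(Rd)^2(C_*\delta^{1/6})^d$, which is below $1/4$ for small $\delta$.

*Step 3. Few parallel positions are crowded.*

Reset both homologues of a parallel position $i$ to the letter of $A$. This map on outcomes increases their $P^\circ$-probability, preserves lengths, and is at most $q$-to-one. It changes the weight of every gap pattern by a factor of at most $(C_*/\delta)^2$ in either direction. The posterior probability that $i$ is crowded therefore changes by a factor of at most $(C_*/\delta)^4$.

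Sum over $i$ and apply Lemma 12 with $h=42$. On regular data, the expected number of crowded parallel positions is at most $C_*\delta^{-4}K^{-42}n=C_*\delta^3n$.

Together, the three steps give the lower bound $\frac9{16}\pi_\delta n-C_*\delta^3n-o(n)$. ∎

**Lemma 14.** *A plausible point at which $A$ and $A'$ coincide has a rival.*

*Proof.* Detach the branches to $B_1$ and $B_2$ from $A$, and join both to a new vertex at distance $b_*=3\kappa b_1b_2$ from $A$. Let $w^+$ be the resulting measure.

Histories with no event on the new edge give $w^+\ge e^{-2b_*}w$. Also $W^+\le W+2b_*$. For a column counted by $N$, histories with a substitution on the new edge give

$$\frac{w^+(c)}{w(c)}\ge\frac{\kappa b_*/(2q)}{(\kappa b_1/q)(\kappa b_2/q)}\ge3.$$

Alignments of regular data have at most $9n$ columns, so

$$\log\frac{Q_{w^+}(m)}{Q_w(m)}\ge N(m)-20b_*n.$$

Now $b_*\le C\kappa_0H^2\delta^2$. We choose $\kappa_0$ so small that $20b_*\le\pi_\delta/8$.

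Since $N\le n$, Lemma 13 shows that, with probability at least $\pi_\delta/4$, the data are regular and $\mathbb E_w(N\mid Y^\circ)\ge\pi_\delta n/4$. On this event, Jensen's inequality gives

$$\log Q_{w^+}(Y^\circ)-\log Q_w(Y^\circ)\ge\pi_\delta n/8.\tag{7}$$

It remains to raise the probability to one. The data are a function of $2n+1$ independent pieces: the families of the $n$ letters and of the left end, and the cherry columns with labels in each of $n$ equal subintervals. Whp no piece has more than $\log^2n$ letters.

Let $G$ be the intersection of this event with the event above. Its probability is bounded below. By McDiarmid's inequality for the Hamming distance to $G$, whp changing $n^{2/3}$ pieces moves the outcome into $G$. Thus whp $Y^\circ$ is within $o(n)$ edits of data satisfying (7).

Both $w$ and $w^+$ are positive on one-letter columns. Lemma 6 now gives (5), because dropping the row $A'$ can only increase a likelihood. ∎

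### C.4 Proof of Theorem 4

(a) Whp $Q_{w_0}(Y^\circ)\ge e^{-C_*n}$. Since $|A|=n$, we can choose the range of $x$ so that all parameters outside it have likelihood below $e^{-n}Q_{w_0}(Y^\circ)$.

By Lemmas 11 and 14, finitely many neighbourhoods satisfying (5) cover $\Psi$. Dropping any further leaves only increases the likelihood. We therefore obtain $\epsilon,\alpha>0$ and measures $w_0,\dots,w_k$ such that whp, for all $y$ with first row $A$ and $\mathrm{ed}(y,Y^\circ)\le\alpha n$,

$$\sup_{\psi\text{ with topology }T}Q_\psi(y)\le e^{-3\epsilon n}\max_jQ_{w_j}(Y^\circ).$$

Extend each $w_j$ to all leaves by copying rows as in $Y^\circ$, which does not change its likelihood. The extension is a limit of PIP measures on binary trees with positive finite branch lengths. Apply (3) to one such measure close to it, and then Lemma 6. After decreasing $\alpha$, we obtain open sets $V_j$ of values of $(\tau,\kappa,x)$ on which whp

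$$Q_\psi(y)\ge e^{-\epsilon n}Q_{w_j}(Y^\circ).$$

Each $V_j$ has prior mass $e^{-o(n)}$. By Lemma 10 we may take $y=Y$ for every tree close enough to $\tau^\circ$. Both assertions of (a) follow.

(b) Under balanced TKF91, the expected number of characters at any point of the tree is $n+O(1)$. New characters are thus born at expected rate $n+O(1)$, and each then evolves as in the PIP. By the law of large numbers over the $n$ families, the column counts divided by $n$ converge to the PIP measure $w^*$ with parameters $(\tau,\gamma,n)$. All its entries are positive.

Up to a term that does not depend on $w$, the normalized log-likelihood of the true alignment is $\sum_c[\hat w(c)\log w(c)-w(c)]$, where $\hat w\to w^*$. Each summand is strictly concave, with its maximum at $\hat w(c)$.

A PIP measure determines the numbers $e^{-d}$ for all pairs of leaves, continuously near $w^*$. By the four-point condition, some neighbourhood of $w^*$ contains no measure with a wrong topology. Whp all wrong topologies therefore lose a fixed positive amount per site against a small neighbourhood of the true parameter. That neighbourhood has prior mass $e^{-o(n)}$, which proves (b). ∎
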